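# Shorter Proofs for Calibration Upper Bounds via a Single Recalibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration errors are hard to estimate, while proper scores are easy to estimate. Gruber and Buettner showed that a shifted proper score bounds its calibration error from above, and that the bound becomes exact as accuracy tends to one. In this work, we prove this theorem by applying properness to one explicit recalibration of the model. The proof uses neither concavity nor a convergence theorem. It also gives an explicit bound on the gap, uniform over models and data distributions. We further give a short, self-contained proof of the other theorem of their paper, the taxonomy of calibration errors.

## 1 Introduction

A predicted probability is useful in a sensitive application only if it matches the frequency of the predicted event. Calibration errors measure the mismatch, but they involve a conditional distribution which cannot be observed. Gruber and Buettner [8] address this with two theorems. Their taxonomy (Theorem 3.1 in [8]) shows that many common errors only bound the full miscalibration from below. Their main result (Theorem 4.3 in [8]) supplies an upper bound which is asymptotically exact for accurate classifiers.

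The original proof of the main result locates the minimum of the entropy by concavity. It then moves the limit of increasing accuracy inside an expectation, although the inner limit need not exist (Appendix E). The original proof of the taxonomy has fifteen separate parts and imports three results on kernels. We know of no other proof of either theorem as a whole. Section 2 discusses the known parts and special cases.

This work makes three **contributions**. We...

- ... prove the calibration upper bound theorem under its original hypotheses, using only conditioning, the definition of a proper score, and a termwise comparison of two finite sums.
- ... obtain from the same argument an explicit bound on the gap, and the exact condition under which the gap vanishes uniformly.
- ... prove the taxonomy by conditioning a single residual. One density argument gives all three nontrivial converse implications, so no result on calibration is imported.

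## 2 Related Work

In this section, we fix the main definitions and attribute the ideas on which we build. The remaining definitions are in Appendix C.

### 2.1 Calibration errors

Let $X$ be a feature variable, $Y$ a target variable, and $\mathcal P$ a set of distributions on the target space. For a model $f\colon\mathcal X\to\mathcal P$, write
$$F=f(X),\qquad Q=\mathbb P_{Y\mid F}\in\mathcal P .$$
The model is **calibrated** if $F=Q$ almost surely. In classification with $n\ge2$ classes, $\mathcal P$ is the simplex $\mathcal P_n$ with vertices $e_1,\dots,e_n$. The top-label is $C=\arg\max_kF_k$, and the **accuracy** is $\mathrm{ACC}(f)=\mathbb P(Y=C)$.

The taxonomy compares the Brier score (BS) and the $L^p$ calibration error (CE$_p$) with the class-wise and top-label errors (CWCE$_p$, TCE$_p$) [10], the binned error (ECE) [12], the Kolmogorov–Smirnov error (KS) [9], and two kernel errors (MMCE [11], KCE [17]).

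Several of its relations predate [8]. Binning lowers the error [10, 16], and the kernel statements are due to [11, 17]. Testing a residual against a class of functions is the viewpoint of Widmann et al. [17] and of weighted calibration [6, 7], and we adopt it. Resin et al. [13] give a recent account of the implications between exact notions of calibration.

### 2.2 Recalibration

A recalibration replaces $f$ by $h\circ f$. Berta et al. [2] show that, in classification, the expected entropy of $Q$ is the least risk attainable by any recalibration. We use the easy direction of this observation, which is properness itself, for one particular $h$. This $h$ keeps the top-label, assigns it the accuracy as its probability, and spreads the remaining mass evenly. The same map appears in Proposition D.2 of [8], where it serves to expose a weakness of top-label errors.

### 2.3 Proper scores

For a score $S$, write $s_S(P,P')=\mathbb E_{Y\sim P'}[S(P,Y)]$. Its **generalized entropy** is $g_S(P)=s_S(P,P)\in\mathbb R$. The score is **proper** if $s_S(P,P')\ge g_S(P')$ for all $P,P'\in\mathcal P$ [5]. It then induces the **proper calibration error** [3, 8]
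$$\mathrm{CE}_S(f)=\mathbb E\left[s_S(F,Q)-g_S(Q)\right].$$

Bounds on an expected entropy in terms of accuracy go back to Fano [4]. Extensions to symmetric concave entropies are known [1, 15], and they would also give the limit below after symmetrizing $g_S$. We avoid this detour by adapting the folklore proof of Fano's inequality, which compares the posterior with a fixed auxiliary prediction.

## 3 Theoretical analysis of calibration errors

In this section, we state the taxonomy in the form of the revised arXiv version of [8]. Appendix D contains the proofs for this section and the next.

Three conventions have to be made explicit:

1. The kernels are universal, as in [11, 17].
2. KS is the top-label quantity used in the proofs of [8].
3. The constant is $c=(\max_z\kappa(z,z))^{-1/2}$, where $\kappa$ is the MMCE kernel.

The appendix of [8] omits the first, prints a different definition of KS, and prints the reciprocal of $c$. Appendix E shows that each of these literal readings makes the statement false.

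**Theorem 3.1** (Theorem 3.1 in [8]). *Let $f\colon\mathcal X\to\mathcal P_n$ and $1\le p<\infty$. Then*
$$
\mathrm{BS}=0\implies
\begin{Bmatrix}\mathrm{CE}_p=0\\ \mathrm{KCE}=0\\ f\text{ calibrated}\end{Bmatrix}
\implies
\begin{cases}
\mathrm{CWCE}_p=0\\[4pt]
\begin{Bmatrix}\mathrm{TCE}_p=0\\ \mathrm{MMCE}=0\\ \mathrm{KS}=0\end{Bmatrix}\implies\mathrm{ECE}=0,
\end{cases}
$$
*and the three conditions within each pair of braces are equivalent. Moreover,*
$$\mathrm{CE}_p\ge\max\{\mathrm{CWCE}_p,\mathrm{TCE}_p\},\qquad
\mathrm{TCE}_p\ge\mathrm{TCE}_1\ge\max\{\mathrm{KS},\mathrm{ECE},c\cdot\mathrm{MMCE}\},$$
*and $n^{1/p-1/2}\sqrt{\mathrm{BS}}\ge\mathrm{CE}_p$ for $p\le2$.*

The reason is that all these quantities measure the residual $F-e_Y$, after different amounts of averaging. Averaging cannot increase a norm.

## 4 Proper calibration errors

In this section, we state the main theorem together with the inequality which proves it. For $a\in[0,1]$, define $u_1^a,\dots,u_n^a\in\mathcal P_n$ by
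$$u_k^a(y)=\begin{cases}a,&y=k,\\[2pt] \dfrac{1-a}{n-1},&y\ne k.\end{cases}$$

**Theorem 4.1** (Theorem 4.3 in [8], with an explicit bound). *Let $S$ be a proper score on an arbitrary set of distributions $\mathcal P$ with $\gamma:=\inf_{\mathcal P}g_S\in\mathbb R$. Then*
$$\mathcal U_S(f):=\mathbb E[S(f(X),Y)]-\gamma\ \ge\ \mathrm{CE}_S(f).$$
*If $\mathcal P=\mathcal P_n$ and $g_S(e_1)=\dots=g_S(e_n)$, then, with $a=\mathrm{ACC}(f)$,*
$$\mathcal U_S(f)-\mathrm{CE}_S(f)\le(n-1)\sum_{k=1}^n\left(g_S(u_k^a)-\gamma\right).\tag{1}$$
*If $g_S$ is also continuous at the vertices, then*
$$\lim_{\mathrm{ACC}(f)\to1}\left(\mathcal U_S(f)-\mathrm{CE}_S(f)\right)=0,$$
*uniformly over all models and all distributions of $(X,Y)$.*

The "mild conditions" of [8], stated in their Appendix D.7, are equal entropies at the vertices and continuity of $g_S$ on the whole simplex. Theorem 4.1 therefore contains their theorem. The score may be asymmetric, need not be strictly proper, and may take the value $+\infty$. The gap $\mathcal U_S-\mathrm{CE}_S$ equals $\mathbb E[g_S(Q)]-\gamma$, and we read it in this way if both terms are infinite.

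In words, the gap is the shifted risk of predicting $Q$. By properness, predicting $u_C^a$ cannot do better. This cruder prediction takes only $n$ values, so its risk is a finite sum over the confusion matrix, which we bound entry by entry.

Two supplements follow from the proof. Neither is needed for the theorem.

**Proposition 4.2.** *Let $S$ be a proper score on $\mathcal P_n$ with $\gamma\in\mathbb R$.*

1. *The uniform limit in Theorem 4.1 holds if and only if $g_S$ is continuous at the vertices and takes the same value at all of them.*
2. *If $S$ is invariant under relabelling the classes, the right side of (1) can be replaced by $g_S(u_1^a)-\gamma$. This value is attained for every $a>1/n$.*

The second statement recovers known inequalities of Fano type [1, 4, 15].

**Example 4.3.** Let $\varepsilon=1-\mathrm{ACC}(f)$. For the Brier score, $g_S(q)=1-\|q\|_2^2$ and $\gamma=0$, so
$$0\le\mathrm{BS}(f)-\mathrm{CE}_2^2(f)\le2\varepsilon-\frac n{n-1}\varepsilon^2 .$$
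Score and accuracy thus confine the calibration error to an explicit interval.

## 5 Conclusion

In this work, we reduced the tightness of the calibration upper bound to the risk of one explicit recalibration. This removes concavity and all limits of random variables from the proof, and it makes the conclusion quantitative. We also derived the taxonomy of calibration errors from three standard inequalities and one density argument.

## A Overview

This appendix contains

- the notation (Section B) and the definitions of the errors (Section C),
- the proofs (Section D),
- examples concerning the original formulation (Section E).

## B Notation

We use the following conventions.

- All maps are measurable, and $Q$ is a regular conditional distribution. The expectations defining $s_S$ and $\mathcal U_S$ exist, possibly with value $+\infty$. We set $0\cdot\infty=0$.
- Ties in $C$ are broken by a fixed rule, so $C$ and the confidence $Z=F_C$ are functions of $F$.
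- For a random vector $V$ with $r\ge1$ coordinates, $\|V\|_{L^p}=(\sum_k\mathbb E|V_k|^p)^{1/p}$. This is the $L^p$ norm on $\Omega\times\{1,\dots,r\}$, a space of total mass $r$.
- Equalities of random variables hold almost surely.

## C Definitions

**Definition C.1.** The four residuals of a classifier are
$$R=F-e_Y,\quad D=F-Q,\quad M=\big(F_k-\mathbb P(Y=k\mid F_k)\big)_{k\le n},\quad T=Z-\mathbb P(Y=C\mid Z).$$
Their norms are
$$\sqrt{\mathrm{BS}}=\|R\|_{L^2},\quad\mathrm{CE}_p=\|D\|_{L^p},\quad\mathrm{CWCE}_p=\|M\|_{L^p},\quad\mathrm{TCE}_p=\|T\|_{L^p}.$$

**Definition C.2.** With the bins $B_i=(\frac{i-1}m,\frac im]$,
$$\mathrm{ECE}=\sum_{i=1}^m\big|\mathbb E[T\,\mathbf 1\{Z\in B_i\}]\big|,\qquad
\mathrm{KS}=\sum_{k=1}^n\sup_{t\in[0,1]}\big|\mathbb E[T\,\mathbf 1\{C=k,\,Z\le t\}]\big|.$$

The $i$-th summand of the ECE is the usual $\mathbb P(Z\in B_i)\,|\mathrm{conf}_i-\mathrm{acc}_i|$. Our proof applies equally to the pooled variant $\sup_t|\mathbb E[T\,\mathbf 1\{Z\le t\}]|$ of KS.

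**Definition C.3.** Let $\kappa$ be a scalar kernel on $[0,1]$ and $K$ an $n\times n$ matrix-valued kernel on $\mathcal P_n$, with reproducing kernel Hilbert spaces $\mathcal H_\kappa$ and $\mathcal H_K$. Both are **universal**: they are continuous, and their spaces are uniformly dense in the continuous functions with values in $\mathbb R$ and $\mathbb R^n$, respectively. Then
$$\mathrm{MMCE}=\big\|\mathbb E[\kappa(\cdot,Z)\,T]\big\|_{\mathcal H_\kappa},\qquad
\mathrm{KCE}=\big\|\mathbb E[K(\cdot,F)\,D]\big\|_{\mathcal H_K}.$$

## D Proofs

### D.1 Helper

This lemma is used only for Theorem 3.1.

**Lemma D.1.** *Let $W$ take values in a compact set $A\subset\mathbb R^d$, and let $v\colon A\to\mathbb R^r$ be bounded. Let $\Phi$ be a set of bounded functions $A\to\mathbb R^r$ whose uniform closure contains all continuous ones. If $\mathbb E\langle v(W),\phi(W)\rangle=0$ for all $\phi\in\Phi$, then $v(W)=0$.*

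*Proof.* Continuous functions are dense in $L^2(\mu)$ for every Borel probability measure $\mu$ on $A$ [14, Theorems 2.18 and 3.14]. Hence $\Phi$ is dense in $L^2(\mathbb P_W;\mathbb R^r)$, and $v$ is orthogonal to itself. ∎

### D.2 Theorem 3.1

*Proof.* Since $C$ is a function of $F$, we have $\mathbb P(Y=C\mid F)=Q_C$. The tower property gives
$$D=\mathbb E[R\mid F],\qquad M_k=\mathbb E[D_k\mid F_k],\qquad T=\mathbb E[D_C\mid Z].\tag{2}$$

**Regarding the inequalities.** Conditional expectation contracts $L^p$ norms, and $|D_C|^p\le\sum_k|D_k|^p$. So (2) yields
$$\|D\|_{L^2}\le\|R\|_{L^2},\qquad\|M\|_{L^p}\le\|D\|_{L^p},\qquad\|T\|_{L^p}\le\|D\|_{L^p}.$$
Hölder's inequality on spaces of mass $n$ and $1$ yields
$$\|D\|_{L^p}\le n^{1/p-1/2}\|D\|_{L^2}\quad(p\le2),\qquad\|T\|_{L^1}\le\|T\|_{L^p}.$$
Finally, ECE, KS and $c\cdot\mathrm{MMCE}$ are at most $\mathbb E|T|$ by the triangle inequality. Indeed, the events $\{Z\in B_i\}$ are disjoint, the events $\{C=k\}$ are disjoint, and $\|\kappa(\cdot,Z)\|_{\mathcal H_\kappa}=\sqrt{\kappa(Z,Z)}\le1/c$.

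**Regarding the implications.** Calibration and $\mathrm{CE}_p=0$ both mean $D=0$, while $\mathrm{TCE}_p=0$ means $T=0$. By (2), $R=0$ implies $D=0$, which implies $M=0$ and $T=0$. Every error vanishes when its residual does. Three converses remain, and each is an instance of Lemma D.1, because $D$ is a bounded function of $F$ and $T$ is a bounded function of $Z$.

- If $\mathrm{KCE}=0$, the reproducing property gives $\mathbb E\langle D,\phi(F)\rangle=0$ for all $\phi\in\mathcal H_K$. Hence $D=0$.
- If $\mathrm{MMCE}=0$, it gives $\mathbb E[T\phi(Z)]=0$ for all $\phi\in\mathcal H_\kappa$. Hence $T=0$.
- If $\mathrm{KS}=0$, summing over $k$ gives $\mathbb E[T\phi(Z)]=0$ for all $\phi$ in the span of the indicators $\mathbf 1_{[0,t]}$. These step functions approximate every continuous function on $[0,1]$ uniformly. Hence $T=0$. ∎

### D.3 Theorem 4.1

*Proof.* Subtracting $\gamma$ from $S$ changes none of the claims, so assume $\gamma=0$.

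**Regarding the upper bound.** Conditioning on $F$ gives
$$\mathcal U_S(f)=\mathbb E[s_S(F,Q)]=\mathrm{CE}_S(f)+\mathbb E[g_S(Q)],$$
and $g_S\ge0$.

**Regarding the limit.** Properness gives $S(q,y)=s_S(q,e_y)\ge g_S(e_y)=g_S(e_1)$. Averaging over $y\sim q$ shows that $e_1$ minimizes $g_S$. Thus $g_S(e_k)=0$ for all $k$, and $S\ge0$.

The probability $\mathbb P(C=k,Y=y)$ is at most $a$ if $y=k$, and at most $1-a$ otherwise. In both cases it is at most $(n-1)\,u_k^a(y)$. Therefore
$$
\mathbb E[g_S(Q)]
\overset{\text{(i)}}{\le}\mathbb E[s_S(u_C^a,Q)]
\overset{\text{(ii)}}{=}\sum_{k,y}\mathbb P(C=k,Y=y)\,S(u_k^a,y)
\overset{\text{(iii)}}{\le}(n-1)\sum_kg_S(u_k^a).\tag{3}
$$
Here (i) is properness, (ii) holds because $C$ is a function of $F$, and (iii) uses $S\ge0$ and $g_S(q)=\sum_yq(y)S(q,y)$.

This proves (1). As $a\to1$, we have $u_k^a\to e_k$, so the right side of (3) tends to $0$ by continuity at the vertices. ∎

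### D.4 Proposition 4.2

*Proof.* Suppose $Y\sim q$ and $f\equiv q$, where $q_k$ is the unique largest entry of $q$. Then $Q=q$, the accuracy is $q_k$, and the gap is $g_S(q)-\gamma$.

**Regarding the exact condition.** Sufficiency is Theorem 4.1. Conversely, the uniform limit applied to these constant models gives $g_S(q)\to\gamma$ along every sequence $q\to e_k$. The constant sequence is included, so $g_S(e_k)=\gamma$ for every $k$.

**Regarding invariant scores.** Invariance makes the entropies at the vertices equal, so (3) applies after normalizing $\gamma=0$. Moreover, $S(u_k^a,y)$ depends only on whether $y=k$. The double sum in (3) thus equals
$$a\,S(u_1^a,1)+(1-a)\,S(u_1^a,2)=g_S(u_1^a).$$
For $a>1/n$, the constant model with $q=u_1^a$ attains this value. ∎

## E Examples concerning the original formulation

No proof above depends on this section.

**Kernels.** The zero kernel gives a zero kernel error for every model, so the equivalences need an assumption such as universality. Next, replacing $\kappa$ by $\lambda\kappa$ multiplies $\sqrt{\max_z\kappa(z,z)}\cdot\mathrm{MMCE}$ by $\lambda$ and leaves $\mathrm{TCE}_1$ unchanged. The constant printed in [8] must therefore be inverted. The two constants agree for the usual Gaussian and Laplacian kernels.

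**The KS error.** Read literally, Definition C.2 of [8] is the class-wise quantity
$$\sum_k\mathbb P(C=k)\sup_t\big|\mathbb E[M_k\mathbf 1\{F_k\le t\}]\big|.$$
Let $F$ equal $(\frac34,\frac14)$ or $(\frac14,\frac34)$ with equal probability, and let $Q$ equal $(1,0)$ or $(\frac12,\frac12)$, respectively. Then $Z=\mathrm{ACC}(f)=\frac34$, so $\mathrm{TCE}_1=0$. But $M=(-\frac14,\frac14)$, so the class-wise quantity equals $\frac14$. Both arguments about KS in Appendix D.2 of [8] work instead with the quantity in our Definition C.2.

**The inner limit.** Let $X$ be uniform on $[0,1)$, with $Y=1$ if $X<\frac12$ and $Y=2$ otherwise. List the half-open dyadic subintervals $I_j$ of $[0,\frac12)$ by nonincreasing length. Let $f_j$ predict $(\frac23,\frac13)$ on $I_j\cup(I_j+\frac12)$ and the correct vertex elsewhere. Then $\mathrm{ACC}(f_j)=1-|I_j|\to1$. Yet $\mathbb P_{Y\mid f_j(X)}$ almost surely takes both values $(\frac12,\frac12)$ and $e_Y$ infinitely often. The pointwise limit used in Appendix D.7 of [8] can thus fail to exist. That argument can be repaired with subsequences and dominated convergence, whereas (3) needs neither.
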